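\documentclass{article}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[ruled]{algorithm2e}
\usepackage{natbib}
\usepackage[margin=1.25in]{geometry}

\newtheorem{theo}{Theorem}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{lemm}[theo]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator*{\argmin}{argmin}

\title{Thompson Sampling with Unrestricted Baseline Hazards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study multi-armed bandits whose outcomes are survival times following Cox's proportional hazards model. Subjects enter one at a time, so every decision is based on censored data. We prove that Thompson sampling run on the partial likelihood attains the Lai--Robbins lower bound, with the exact constant, for every continuous baseline distribution, including those with infinite mean or a cured fraction. The constant could not be improved by an agent who knew the baseline and saw each survival time at enrollment. Our finite-time bound depends on the baseline only through one quantile. We also prove logarithmic regret when the baseline hazard varies with calendar time, as in a vaccine trial. To our knowledge, these are the first logarithmic regret bounds for partial likelihood Thompson sampling in either model.
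\end{abstract}

\section{Introduction}

In many sequential experiments the outcome is the time until something goes wrong: a patient relapses, a vaccinated person is infected, or a customer leaves. In such a bandit problem the delay of the feedback is itself the quantity being optimized. The standard way to compare treatments on these outcomes is the proportional hazards model of \citet{cox72}, in which each treatment multiplies an unknown baseline hazard by a constant. The baseline cancels from the partial likelihood \citep{cox75}, so it does not have to be modeled.

This suggests running Thompson sampling \citep{thompson33} with the partial likelihood in place of the likelihood. \citet{plts} proposed this method, partial likelihood Thompson sampling (PLTS), and supported it with simulations. As far as we know, it has remained open whether PLTS has logarithmic regret, and whether an unknown baseline increases the best achievable regret constant. There are two obstacles. The partial likelihood couples the arms, so the posterior does not factor. Moreover, when hazards depend on time since enrollment, new subjects join the risk sets of old failures, so the partial likelihood ratio is in general not a martingale.

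We answer both questions for this staggered-entry model. Let $\Delta_i$ be the log hazard ratio between arm $i$ and the best arm, and let $\phi(u)=u-1+e^{-u}$. For any $q\in(0,1)$ and $\varepsilon>0$, the expected number of the first $T$ subjects that PLTS assigns to arm $i$ is at most
\[
(1+\varepsilon)\frac{\log T}{q\,\phi(\Delta_i)}+C\,d_i(q),
\]
where $d_i(q)$ is the $q$-quantile of the survival time on arm $i$ and $C$ does not depend on the baseline. Optimizing over $q$ gives exactly the lower bound of \citet{lai85} for a known baseline and immediate feedback. With a second argument, we prove a bound of order $\log T+d_i(q)$ in the calendar-time model for which PLTS was first proposed.

Our starting point is the analysis of Bernoulli Thompson sampling with unrestricted delays by \citet{delays}. They bound the wait for the optimal arm by a sum over all the states its posterior might pass through. This sum converges and does not involve the times at which observations arrive. A delay quantile is then needed only to convert pulls into observations. The state of a partial likelihood is a whole array of risk sets, which is far too large to sum over. We show that for a rarely played arm it can be replaced by a failure count and an exposure. The agent cannot compute this exposure, but the analysis can use it, and the sum over failure counts converges.

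\subsection{Related Work}

Bandits with lifetimes as responses go back at least to \citet{eick88}, who worked in a parametric model. The closest regret guarantee we know of is due to \citet{xu26}. They obtain $\tilde O(\sqrt T)$ regret for several algorithms, including Thompson sampling, in a Cox model with covariates and staggered entry. They assume bounded survival times, and that the smallest eigenvalue of an information matrix grows linearly or at least polynomially. In a $K$-armed trial the information about an arm is at most of the order of its sample size, so such growth is incompatible with logarithmic regret. We need neither assumption, although we do not treat covariates. In other related settings, \citet{cui26} analyze a Kaplan--Meier UCB rule for survival at a fixed horizon, and \citet{payoff} study bounded delays that serve as payoffs.

Quantile-based bounds for delayed bandits are due to \citet{lancewicki21}, and \citet{delays} proved such bounds for Thompson sampling with delays independent of rewards. Without delays, Thompson sampling is asymptotically optimal in one-parameter families with independent priors \citep{kaufmann12,korda13,agrawal17}. We borrow from \citet{agrawal12,agrawal17} the use of the inverse probability of an optimistic draw, and from \citet{kaufmann12} the plan of first showing that the best arm is played often. Dependence between arms is not always harmless: linear Thompson sampling without variance inflation can have linear regret for a time exponential in the dimension \citep{hamidi20}.

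Bayesian use of the partial likelihood is discussed by \citet{kalbfleisch78}. Under staggered entry, \citet{sellke83} approximated the Cox score by a martingale. \citet{luo13} extended this to response-dependent allocation by also ordering subjects by entry time, a device that we use too. These results are Brownian approximations, whereas we need large deviations for arms that receive a vanishing share of the subjects. When all subjects share one clock, the partial likelihood ratio is an exact martingale \citep[see][]{terschure24}.

\section{Problem Setup and Background}

There are $K$ arms, and arm $j$ has relative hazard $\lambda_j=e^{\theta^*_j}$. The baseline is described by a cumulative hazard function $\Lambda$. The agent knows neither $\theta^*$ nor $\Lambda$. Model~\ref{model} gives the protocol.

\begin{algorithm}[ht]
\SetAlgorithmName{Model}{}{}
\For{$t=1,2,\ldots$}{
For each $s<t$, the agent sees $\min\{l_s,t-s\}$ and whether $l_s\le t-s$.\\
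The agent assigns subject $t$ to an arm $a_t\in[K]$.\\
The subject receives a hidden lifetime $l_t\in(0,\infty]$. Given all earlier variables, $\PP[l_t>u]=\exp\{-\lambda_{a_t}\Lambda(u)\}$.
}
\caption{Proportional hazards bandit with staggered entry}
\label{model}
\end{algorithm}

Longer lifetimes are better, so the best arm has the smallest hazard. We label it arm 1 and write $\Delta_i=\theta^*_i-\theta^*_1$. If $m_T(i)$ is the number of subjects assigned to arm $i$ in the first $T$ rounds, the regret is
\[
R_T=\sum_{i\ne1}\Delta_i\,\E[m_T(i)].
\]
We bound each $\E[m_T(i)]$ separately, so the results also cover other measures of the gaps, such as differences in survival probability.

\subsection{Thompson Sampling with the Partial Likelihood}

At round $t$ the partial likelihood is
\begin{equation}\label{eq:PL}
\mathrm{PL}_t(\theta)=\prod_{s<t:\ l_s\le t-s}\ \frac{e^{\theta_{a_s}}}{\sum_{r<t:\ \min\{l_r,\,t-r\}\ge l_s}e^{\theta_{a_r}}}.
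\end{equation}
Algorithm~\ref{algo} treats it as an ordinary likelihood, with no forced exploration, variance inflation or truncation of follow-up. We analyze exact sampling under a prior on a box. The implementation of \citet{plts} uses a flat prior and a Laplace approximation.

\begin{algorithm}[ht]
\KwIn{A prior $\Pi_0$ on $[0,B]^K$}
\For{$t=1,2,\ldots$}{
Draw $\theta$ from $\Pi_t(d\theta)\propto \mathrm{PL}_t(\theta)\,\Pi_0(d\theta)$.\\
Play $a_t=\argmin_j\theta_j$.
}
\caption{Partial Likelihood Thompson Sampling}
\label{algo}
\end{algorithm}

\section{Theoretical Results}

We work under the following conditions.
\begin{itemize}
\item \textbf{Assumption 1:} $\theta^*\in(0,B)^K$ and $\Delta:=\min_{i\neq1}\Delta_i>0$. The prior has a density that is bounded above and away from zero on $[0,B]^K$.
\item \textbf{Assumption 2:} $\Lambda:[0,\infty)\to[0,\infty]$ is continuous, nondecreasing and not identically zero, with $\Lambda(0)=0$.
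\end{itemize}
A common shift of $\theta^*$ can be absorbed into $\Lambda$, so the box only requires all log hazard ratios to be smaller than $B$. We write
\begin{align*}
&\text{lifetime quantile: } d_i(q)=\min\{d\in\{1,2,\ldots\}:1-e^{-\lambda_i\Lambda(d)}\ge q\},\\
&\text{probability of eventual failure: } p_i=1-e^{-\lambda_i\Lambda(\infty)},\\
&\text{assignment probability: } P_t(i)=\Pi_t\big(\textstyle\argmin_j\theta_j=i\big).
\end{align*}
Let $\beta=e^B$, so that $1\le\lambda_j\le\beta$. We often use Ville's inequality: a nonnegative supermartingale started at 1 ever reaches $x$ with probability at most $1/x$. We also use that, for adapted indicators $\chi_s$ with conditional means $\mu_s$,
\begin{equation}\label{eq:chernoff}
\exp\Big\{\sum_{s\le t}(\mu_s/2-\chi_s)\Big\}\quad\text{and}\quad\exp\Big\{\sum_{s\le t}(\chi_s-2\mu_s)\Big\}\quad\text{are supermartingales.}
\end{equation}

\subsection{Staggered-entry case}

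\begin{theo}\label{thm:main}
Under Assumption 1, fix $i\ne1$, $q\in(0,1)$ and $\varepsilon>0$. There is a constant $C$, depending only on $(K,B,\theta^*,\Pi_0,q,\varepsilon)$, such that for every $\Lambda$ satisfying Assumption 2 and every $T$, Algorithm~\ref{algo} satisfies
\[
\E[m_T(i)]\le(1+\varepsilon)\frac{\log T}{q\,\phi(\Delta_i)}+C\,d_i(q).
\]
\end{theo}

The leading term cannot be improved. For a fixed $\Lambda$, call a policy \emph{consistent} if $R_T=o(T^\alpha)$ for every $\alpha>0$ and every parameter in $(0,B)^K$ with a unique best arm.

\begin{coro}\label{cor:opt}
Under Assumptions 1 and 2, Algorithm~\ref{algo} satisfies
\[
\lim_{T\to\infty}\frac{\E[m_T(i)]}{\log T}=\frac{1}{p_i\,\phi(\Delta_i)}\qquad\text{for every }i\ne1.
\]
No consistent policy has a smaller lower limit, even if it knows $\Lambda$ and observes $l_t$ immediately after choosing $a_t$.
\end{coro}

\begin{proof}
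The quantile $d_i(q)$ is finite for $q<p_i$. Theorem~\ref{thm:main} therefore shows that Algorithm~\ref{algo} is consistent, and letting $q\uparrow p_i$ and $\varepsilon\downarrow0$ bounds the upper limit.

For the lower bound, replace $\theta_i^*$ by some $\theta'\in(0,\theta_1^*)$ and write $\E'$ for the new expectation. The log-likelihood ratio of one lifetime $l$ on arm $i$ is $(\theta_i^*-\theta')\one\{l<\infty\}-(\lambda_i-e^{\theta'})\Lambda(l)$. Since $\E[\lambda_i\Lambda(l)]=p_i$, its mean is $p_i\phi(\theta_i^*-\theta')$. The standard change-of-measure inequality \citep{garivier19} gives
\[
\E[m_T(i)]\,p_i\,\phi(\theta_i^*-\theta')\ge\Big(1-\frac{\E[m_T(i)]}{T}\Big)\log\frac{T}{T-\E'[m_T(i)]}-\log2.
\]
For a consistent policy the right side is at least $(1-o(1))\log T$. Now let $\theta'\uparrow\theta_1^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $d=d_i(q)$, which we may assume finite. Let $0<\eta\le\min\{q,\Delta/8\}$ be a small number chosen below, and take $x_0\ge1/\eta$ with $(x_0+1)e^{-x_0}\le\eta^2/2$. Positive constants $c,C$ may change from line to line and may depend on $(K,B,\theta^*,\Pi_0,q,\varepsilon,\eta,x_0)$. Constants written $C'$ depend only on $K$ and $B$. No constant depends on $\Lambda$, $t$ or $T$. We consider rounds $t\ge t_0=Cd$, enlarging this constant whenever $t$ needs to be large. For such a round, put
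\[
L=\log t,\qquad w_t=\lceil L^9\rceil,\qquad b=\min\{x_0,\Lambda(t-w_t)\}.
\]

\medskip\noindent\textbf{The hazard scale.}
We may generate lifetimes as $l_s=\inf\{u:\Lambda(u)\ge X_s\}$, where $X_s=X_{j,k}$ if $s$ is the $k$-th subject on arm $j$, and the $X_{j,k}$ are independent exponential variables with rate $\lambda_j$. At round $t$, let $x_s=\min\{X_s,\Lambda(t-s)\}$ and let $\cD=\{s<t:X_s\le\Lambda(t-s)\}$ be the set of observed failures. Since $\Lambda$ is continuous, the risk set of $s\in\cD$ in \eqref{eq:PL} is $\{r<t:x_r\ge x_s\}$. Define, with $0/0=0$,
\[
Y_j(x)=|\{s<t:a_s=j,\ x_s\ge x\}|,\qquad W(x)=\sum_j\lambda_jY_j(x),\qquad \pi_j(x)=\frac{\lambda_jY_j(x)}{W(x)}.
\]
For an interval $I\subseteq(0,\infty)$, the failure count and the exposure of arm $j$ are
\[
D_j(I)=|\{s\in\cD:a_s=j,\ x_s\in I\}|,\qquad A_j(I)=\int_I\lambda_jY_j(x)\,dx.
\]
We omit $I$ when $I=(0,\infty)$. For fixed $I$ and $v\in\mathbb R$,
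\begin{equation}\label{eq:mart}
\exp\{vD_j(I)-(e^v-1)A_j(I)\}\quad\text{is a mean-one martingale in }t.
\end{equation}
Indeed, this is the likelihood ratio of the observed history when the hazard of each $X_{j,k}$ is multiplied by $e^v$ on $I$. The assignment probabilities cancel from the ratio.

\medskip\noindent\textbf{The posterior.}
Let $o$ be an arm maximizing $m_{t-d}(o)$. We describe a posterior draw by $y=\theta-\theta^*-(\theta_o-\theta_o^*)\one$. Then $y_o=0$, and the selected arm minimizes $\theta^*_j+y_j$. Write $\osc$ for the largest coordinate of a vector minus the smallest, and set
\[
\Phi(x,y)=\sum_j\pi_j(x)e^{y_j},\quad \ell(y)=\sum_{s\in\cD}\{y_{a_s}-\log\Phi(x_s,y)\},\quad \rho(y)=(B-\osc(\theta^*+y))_+ .
\]
We have $e^{\ell(y)}=\mathrm{PL}_t(\theta)/\mathrm{PL}_t(\theta^*)$. Integrating out $\theta_o$ shows that the posterior density of $(y_j)_{j\ne o}$ is within constant factors of $e^\ell\rho/\!\int e^\ell\rho$. The set $\{\rho>0\}$ is convex, and on it $\osc(y)\le2B$ and hence $\|y\|_\infty\le2B$.

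Call arm $j$ \emph{saturated} at round $t$ if $m_{t-d}(j)\ge L^3/2$. The next two lemmas hold for any assignment rule.

\begin{lemm}\label{lem:conc}
For $t\ge t_0$ there is an event $G_t$ with $\PP[G_t^c]\le t^{-3}$ and a random set $\cC_t\subseteq\{\rho>0\}$ such that, on $G_t$:
\begin{enumerate}
\item[(a)] $\Pi_t(y\notin\cC_t)\le t^{-3}$;
\item[(b)] $|y_j|\le\eta$ for every $y\in\cC_t$ and every saturated arm $j$;
\item[(c)] $\Pi_t(y\in\cC_t,\ \rho(y)<2L^{-3})\le C/L$.
\end{enumerate}
\end{lemm}

The proof is in Appendix~\ref{app:conc}. Next, note that
\[
\partial_j\ell(y)=D_j-e^{y_j}S_j(y),\qquad S_j(y)=\sum_{s\in\cD}\frac{\pi_j(x_s)}{\Phi(x_s,y)}.
\]
An agent who knew $\Lambda$ would have the same score with $A_j$ in place of $S_j(y)$. Appendix~\ref{app:compare} shows that the two are close for a rarely played arm.

\begin{lemm}\label{lem:compare}
Let $t\ge t_0$, suppose $G_t$ holds, and let $m_{t-1}(j)\le2L^3$. Then $j\neq o$. Let $\nu=|\{s<t:a_s=j,\ x_s>b\}|$. If $\rho(y)>0$ and $y$ differs from a point of $\cC_t$ at most in coordinate $j$, then
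\[
e^{-\eta}A_j((0,b])-1\ \le\ S_j(y)\ \le\ e^{\eta}A_j+1+C'\big\{A_j((b,\infty))+\nu+\sqrt{\nu L}\big\}.
\]
\end{lemm}

\noindent\textbf{The optimal arm.}
Let $\bar D_t=D_1((0,x_0])$ and $\bar A_t=A_1((0,x_0])$ at round $t$. With $\gamma=\Delta/4$, define
\[
Z=\sup_{t\ge1}\ \max_{0\le z\le2B}\ \exp\{z\bar D_t-e^{\gamma}(e^z-1)\bar A_t\}.
\]
This measures the strongest evidence that ever accumulates against arm 1. Following \citet{delays}, we control it by summing over states rather than rounds.

\begin{lemm}\label{lem:states}
With $\kappa=\phi(\gamma)/(4B)$, we have $\PP[Z>x]\le Cx^{-1-\kappa}$ for all $x>1$.
\end{lemm}

\begin{proof}
Rounds with $\bar D_t=0$ contribute at most 1 to the supremum. A round with $\bar D_t=k\ge1$ and $\bar A_t=ke^{-u}$ contributes $e^{kg(u)}$, where
\[
g(u)=\max_{0\le z\le2B}\{z-e^{\gamma-u}(e^z-1)\}.
\]
The function $g$ is continuous and nondecreasing, and it vanishes for $u\le\gamma$. For $u>\gamma$ we have $g(u)\le\min\{2B,\phi(u-\gamma)\}$. Since $\phi$ is convex and $\phi(0)=0$, it follows that
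\[
\phi(u)\ge\phi(u-\gamma)+\phi(\gamma)\ge(1+\kappa)g(u)+\phi(\gamma)/2\qquad(u>\gamma).
\]
If state $k$ can contribute more than $x$, choose $u_k>\gamma$ with $kg(u_k)=\log x$. A round in state $k$ that does contribute more than $x$ has $\bar A_t\le ke^{-u_k}$. At that round the martingale \eqref{eq:mart}, with $j=1$, $I=(0,x_0]$ and $v=u_k$, is at least $e^{k\phi(u_k)}$. By Ville's inequality, such a round exists with probability at most $x^{-1-\kappa}e^{-k\phi(\gamma)/2}$. Summing over $k$ proves the lemma.
\end{proof}

In Appendix~\ref{app:optimal} we deduce that, while arm 1 is rarely played, its average assignment probability is at least of order $1/(ZL^3)$. The tail exponent of $Z$ exceeds one, which absorbs the logarithmic factors and gives the following.

\begin{lemm}\label{lem:optimal}
Let $G_t^+=G_t\cap\{\text{arm 1 is saturated at round }t\}$. Then $\sum_{t\ge t_0}\PP[(G_t^+)^c]\le C$.
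\end{lemm}

\noindent\textbf{A crude bound for arm $i$.}
Put $\delta=\Delta_i-\eta>\eta$. On $G_t^+$, a draw $y\in\cC_t$ that selects arm $i$ satisfies
\begin{equation}\label{eq:select}
y_i\le y_1-\Delta_i\le-\delta.
\end{equation}
If arm $i$ is saturated, this contradicts Lemma~\ref{lem:conc}(b), and so $P_t(i)\le t^{-3}$. By round $T$, arm $i$ is played at most $\log^3T+d$ times while unsaturated. Therefore
\begin{equation}\label{eq:crude}
\E[m_T(i)]\le\log^3T+Cd\qquad\text{for every }T.
\end{equation}

\noindent\textbf{The sharp bound for arm $i$.}
We may assume $T\ge t_0$. Define the nonnegative variables
\begin{align*}
V_1&=\sup_{n\ge0}\big\{(q-\eta)n-|\{k\le n:X_{i,k}\le\Lambda(d)\}|\big\},\\
V_2&=\sup_{t\ge1}\big\{A_i-e^\eta D_i\big\},\qquad
V_3=\sup_{n\ge0}\Big\{\sum_{k\le n}X_{i,k}\one\{X_{i,k}>x_0\}-\eta^2n\Big\}.
\end{align*}
Each has expectation at most $C$. For $V_1$ this follows from Hoeffding's inequality, since $\PP[X_{i,k}\le\Lambda(d)]\ge q$. For $V_2$, \eqref{eq:mart} with $v=-\eta$ gives $\PP[V_2>x]\le\exp\{-(1-e^{-\eta})x\}$. Finally, $V_3$ is the maximum of a random walk whose steps have exponential tails, mean at most $-\eta^2/2$, and a law that does not involve $\Lambda$. Let
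\[
V=d+m_{w_T}(i)+V_1+V_2+V_3.
\]
Applying \eqref{eq:crude} at horizon $w_T$ gives $\E[V]\le Cd+C(\log\log T)^3$.

Consider a round $t_0\le t\le T$ at which $G_t^+$ holds, arm $i$ is unsaturated, and $m:=m_{t-1}(i)\ge2d$. Then $m\le2m_{t-d}(i)<L^3$, so Lemma~\ref{lem:compare} applies to arm $i$. A subject with $x_s>b$ has either $X_s>x_0$ or $s<w_t$. Hence
\[
\nu\le\eta^2m+V,\qquad A_i((b,\infty))\le\beta(\eta^2m+x_0V).
\]
We also have $\sqrt{\nu L}\le\nu/\eta+\eta L$, $A_i\le e^\eta D_i+V$ and $D_i\le m$. The upper bound in Lemma~\ref{lem:compare} is therefore at most
\[
\bar S=D_i+C'\eta(m+\log T)+CV.
\]
The first $m-d$ subjects on arm $i$ have been followed for at least $d$ rounds, so $D_i\ge(q-\eta)m-V$.

Take $y\in\cC_t$ that selects arm $i$, and obtain $y'$ by adding $\delta$ to $y_i$. Coordinate $i$ is the smallest coordinate of $\theta^*+y$, so $\osc(\theta^*+y')\le\max\{\osc(\theta^*+y),\delta\}$. Thus $\rho(y')\ge c\rho(y)$. By \eqref{eq:select},
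\begin{align*}
\ell(y')-\ell(y)&\ge\int_{y_i}^{y_i+\delta}(D_i-e^v\bar S)\,dv\ \ge\ \delta D_i-(1-e^{-\delta})\bar S\\
&\ge\{q\phi(\Delta_i)-C'\eta\}\,m-C'\eta\log T-CV.
\end{align*}
Since $C'$ does not depend on $\eta$ or $x_0$, we can choose $\eta$ so small that
\[
0<\frac{1+C'\eta}{q\phi(\Delta_i)-C'\eta}\le\frac{1+\varepsilon/2}{q\phi(\Delta_i)}.
\]
Then $\ell(y')-\ell(y)\ge\log T$ as soon as
\[
m\ge M:=(1+\varepsilon/2)\frac{\log T}{q\phi(\Delta_i)}+CV,
\]
where we take $C\ge2$ so that $M\ge2d$. The translation $y\mapsto y'$ preserves volume, so the draws in $\cC_t$ that select arm $i$ then have posterior probability at most $C/T$.

Whether or not arm $i$ is saturated, we have shown that $G_t^+$ and $m_{t-1}(i)\ge M$ imply $P_t(i)\le t^{-3}+C/T$. Consequently,
\[
m_T(i)\le t_0+M+1+\sum_{t\ge t_0}\one\{(G_t^+)^c\}+\sum_{t\le T}\one\{a_t=i,\ P_t(i)\le t^{-3}+C/T\}.
\]
Both sums have expectation at most $C$. The term $C(\log\log T)^3$ in $\E[M]$ is at most $\varepsilon\log T/(2q\phi(\Delta_i))+C$, and the theorem follows.
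\end{proof}

\subsection{Calendar-time case}

In the model of \citet{plts}, risk is driven by the date, for example through the prevalence of a disease. At each round a cohort of $n\ge2$ subjects is enrolled, and each subject is assigned by an independent draw from $\Pi_t$. A subject enrolled at round $s$ on arm $j$ survives past date $u\ge s$ with probability $\exp\{-\lambda_j(H(u)-H(s))\}$, with lifetimes drawn independently given the assignments. The function $H$ is unknown, finite, continuous and nondecreasing. The partial likelihood has the form \eqref{eq:PL}, but each denominator now runs over the subjects who are enrolled and event-free just before the date of that failure. The relevant quantile is
\[
d_{i,T}(q)=\min\big\{d\in\{1,2,\ldots\}:1-e^{-\lambda_i(H(s+d)-H(s))}\ge q\ \text{ for all }s\le T\big\}.
\]

\begin{theo}\label{thm:calendar}
Under Assumption 1, fix $i\ne1$ and $q\in(0,1)$. There is a constant $C$, depending only on $(K,B,\theta^*,\Pi_0,q,n)$, such that for every $H$ and every $T\ge2$, PLTS satisfies
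\[
\E[m_T(i)]\le C\{\log T+d_{i,T}(q)\}.
\]
\end{theo}

The proof is in Appendix~\ref{app:calendar}.

\medskip\noindent\textbf{Remark:} The argument of Corollary~\ref{cor:opt} gives $\liminf_T\E[m_T(i)]/\log T\ge1/\phi(\Delta_i)$ for consistent policies in this model. The order in $T$ is thus optimal whenever $d_{i,T}(q)=O(\log T)$, but we do not identify the exact constant. A separate proof is needed because later subjects say nothing about the baseline on earlier dates, so Lemma~\ref{lem:compare} is unavailable. We again bound the inverse probability of playing arm 1 by a single variable that does not involve arrival times.

\section{Examples}

Table~\ref{tab} evaluates the quantities in Theorem~\ref{thm:main} and Corollary~\ref{cor:opt} for several baselines. The Pareto lifetime has infinite mean when $\alpha\lambda_i\le1$, and the log-Pareto lifetime has no finite moment of positive order. Neither feature changes the leading constant.

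\begin{table}[ht]
\centering
\begin{tabular}{|lccc|}
\hline
Baseline & $\Lambda(u)$ & $d_i(q)$ & $\lim\E[m_T(i)]/\log T$\\
\hline
Weibull & $u^\alpha$ & $\lceil\zeta^{1/\alpha}\rceil$ & $1/\phi(\Delta_i)$\\
Pareto & $\alpha\log(1+u)$ & $\lceil e^{\zeta/\alpha}-1\rceil$ & $1/\phi(\Delta_i)$\\
Log-Pareto & $\log\log(e+u)$ & $\lceil\exp(e^\zeta)-e\rceil$ & $1/\phi(\Delta_i)$\\
Follow-up ends at $u_0$ & $\min\{u,u_0\}$ & $\lceil\zeta\rceil$ if $\zeta\le u_0$ & $1/\{(1-e^{-\lambda_iu_0})\phi(\Delta_i)\}$\\
\hline
\end{tabular}
\caption{Quantiles and regret constants, with $\zeta=-\lambda_i^{-1}\log(1-q)$.}
\label{tab}
\end{table}

One could instead record only whether each subject survives to a landmark time, and run a delayed Bernoulli bandit. Suppose the hazard ratio is 2 and $p_i=1$. PLTS then assigns asymptotically about $5.2\log T$ subjects to the worse arm. With the landmark at the median of the better arm, the two survival probabilities are $1/2$ and $1/4$, and the Bernoulli Lai--Robbins bound requires about $7.6\log T$ subjects.

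\section{Discussion}

In a proportional hazards bandit with staggered entry, neither the unknown baseline nor the wait for outcomes increases the leading term of the optimal regret, and PLTS attains that term without estimating the baseline explicitly.

Our additive constants are uniform over baselines, but we have not optimized them, and they may grow very quickly with $K$, $B$, $1/q$, $1/\varepsilon$ and $1/\Delta$. The analysis uses exact posterior draws, a prior with bounded support and continuous failure times. Laplace approximations, ties, random dropout and covariates would need further arguments. In the calendar-time model risk sets can stay small forever, and it remains open what the best regret constant is there.

\appendix

\section{Proof of Lemma~\ref{lem:conc}}\label{app:conc}

\textbf{The good event.} Let $G_t$ be the event that, for all arms $j$, intervals $I\subseteq(0,\infty)$, $\alpha\in(0,1]$ and $n<t$,
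\begin{align}
|D_j(I)-A_j(I)|&\le\alpha A_j(I)+25L/\alpha,\label{eq:G1}\\
|\{s\le n:a_s=j,\ X_s>x_0\}|&\ge\tfrac12e^{-\beta x_0}m_n(j)-6L.\label{eq:G2}
\end{align}
For fixed $j$, $I$ and $\alpha$, apply Markov's inequality to \eqref{eq:mart} with $v=\pm\alpha$, and use $e^v-1\le v+v^2$. This gives $|D_j(I)-A_j(I)|\le\alpha A_j(I)+11L/\alpha$ except with probability $2t^{-11}$. Take a union bound over arms, powers of two $\alpha\in[t^{-3},1]$, and intervals $(x,x']$ with endpoints in $t^{-2}\mathbb Z\cap[0,t]$. For large $t$ its cost is at most $t^{-4}$. In addition, $\max_{s<t}X_s\le t$ except with probability $te^{-t}$, so only subintervals of $(0,t]$ matter.

Each such interval lies between two grid intervals, the inner one possibly empty, whose exposures differ from its own by at most $2\beta/t\le1$. Rounding $\alpha$ down to a power of two now gives \eqref{eq:G1} for $\alpha\ge t^{-2}$. For smaller $\alpha$ the inequality is trivial, because $D_j,A_j\le\beta t^2$.

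For \eqref{eq:G2}, apply \eqref{eq:chernoff} in the filtration that reveals $X_s$ right after $a_s$. The failure probability is at most $Kt^{-6}$. Altogether $\PP[G_t^c]\le t^{-3}$, and from now on we work on $G_t$.

Put $\xi=q/\beta<1$. The definition of $d$ gives $\Lambda(d)\ge\xi$. Since $t-w_t\ge d$, we also have $b\ge\xi$. Taking $n=t-d$ and $n=w_t$ in \eqref{eq:G2}, and using $m_{t-d}(o)\ge t/(2K)$, we obtain
\begin{equation}\label{eq:cover}
A_j\ge\xi Y_j(\xi)\ge c\,m_{t-d}(j)-CL,\qquad \pi_o\ge c\ \text{ on }(0,\xi],\qquad W(b)\ge cL^9.
\end{equation}

\medskip\noindent\textbf{Estimated exposures.} Define $\hat A_j(I)=\sum_{s\in\cD:\,x_s\in I}\pi_j(x_s)$. This is the exposure computed from the baseline estimator of \citet{breslow74} at the true parameter. We claim that for every interval $I$ and every $\alpha\in(0,1]$,
\begin{equation}\label{eq:transfer}
|\hat A_j(I)-A_j(I)|\le\alpha A_j(I)+\frac{C'L}{\alpha}\min\Big\{L,\ \frac{\sup_IY_j}{\inf_IW}\Big\}.
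\end{equation}
The weights $\pi_j$ are not predictable, so we use monotonicity instead. For $u,v>0$, let
\[
I_{u,v}=\{x\in I:\lambda_jY_j(x)\ge u,\ W(x)\le1/v\}.
\]
This is an interval, because $Y_j$ and $W$ are nonincreasing. For $x\in I$ we have $\pi_j(x)=\iint\one\{x\in I_{u,v}\}\,du\,dv$, and hence
\[
\hat A_j(I)=\iint\sum_kD_k(I_{u,v})\,du\,dv,\qquad A_j(I)=\iint\sum_kA_k(I_{u,v})\,du\,dv.
\]
By \eqref{eq:G1}, these differ by at most $\alpha A_j(I)$ plus $25KL/\alpha$ times the area of $\{(u,v):I_{u,v}\ne\emptyset\}$. That set lies in a rectangle of area $\beta\sup_IY_j/\inf_IW$. It also lies in $\{u\le\beta t,\ v\le1,\ uv\le1\}$, which has area $1+\log(\beta t)\le2L$. This proves \eqref{eq:transfer}.

Combining \eqref{eq:G1} and \eqref{eq:transfer}, first with $\alpha=\min\{1,L/\sqrt{A_j}\}$ and then with $\alpha=1$, gives
\begin{equation}\label{eq:score}
|D_j-\hat A_j|\le C(L\sqrt{A_j}+L^2),\qquad D_j+\hat A_j\le4A_j+CL^2.
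\end{equation}

\medskip\noindent\textbf{Parts (a) and (b).} For a probability vector $\pi$ and a vector $y$ with $\osc(y)\le2B$,
\begin{equation}\label{eq:curv}
\log\sum_j\pi_je^{y_j}-\sum_j\pi_jy_j\ge\tfrac12e^{-2B}\Var_\pi(y).
\end{equation}
This follows from Taylor's theorem: along the segment from 0 to $y$, the second derivative is the variance of $y$ under a law that is at least $e^{-2B}\pi$. Since $y_o=0$, we have $\Var_\pi(y)\ge\pi_o\sum_j\pi_jy_j^2$. By \eqref{eq:cover}, on $\{\rho>0\}$,
\[
\ell(y)\le\sum_j(D_j-\hat A_j)y_j-c\sum_j\hat A_j((0,\xi])\,y_j^2.
\]
Taking $\alpha=1/2$ in \eqref{eq:G1} shows that
\[
A_j((\xi,\infty))\le2Y_j(\xi)+CL\le(2/\xi)A_j((0,\xi])+CL.
\]
With \eqref{eq:transfer}, this gives $\hat A_j((0,\xi])\ge cA_j-CL^2$. Using \eqref{eq:score}, $|y_j|\le2B$ and the arithmetic--geometric mean inequality, we conclude that
\[
\ell(y)\le CL^2-c\sum_jA_jy_j^2.
\]
On the other hand, $|\ell(y)|\le2t\|y\|_\infty$ and $\rho(0)>0$, so $\int e^\ell\rho\ge ct^{-K}$. Part (a) therefore holds for
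\[
\cC_t=\Big\{y:\rho(y)>0,\ \sum_jA_jy_j^2\le C_1L^2\Big\}
\]
with a large enough constant $C_1$. A saturated arm has $A_j\ge cL^3$ by \eqref{eq:cover}, so $y_j^2\le C/L\le\eta^2$ on $\cC_t$. This is part (b).

\medskip\noindent\textbf{Part (c).} Suppose $y\in\cC_t$ and $\rho(y)<2L^{-3}$. Then $\theta_j>B-2L^{-3}$ and $\theta_k<2L^{-3}$ for some $j,k$, and so
\[
y_j-y_k\ge B-4L^{-3}-\osc(\theta^*)\ge c.
\]
By the definition of $\cC_t$, one of these two arms has exposure at most $CL^2$.

Consider any arm $j$ with $A_j\le CL^2$. By \eqref{eq:score}, $|\partial_j\log\mathrm{PL}_t|\le D_j+e^{2B}\hat A_j\le CL^2$ throughout $[0,B]^K$. The partial likelihood thus changes by at most a constant factor when $\theta_j$ moves by $L^{-2}$. Hence the posterior density of $\theta_j$ given the other coordinates is at most $CL^2$, and $\theta_j$ lies within $2L^{-3}$ of $\{0,B\}$ with posterior probability at most $C/L$. A union bound over such arms completes the proof. \qed

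\section{Proof of Lemma~\ref{lem:compare}}\label{app:compare}

We have $j\ne o$ because $m_{t-d}(o)\ge t/(2K)>2L^3$. By \eqref{eq:G1}, $A_j\le2D_j+CL\le CL^3$, so $\sum_kA_ky_k^2\le C_1L^2+4B^2A_j\le L^4$. Note also that $e^{-2B}\le\Phi(x,y)\le e^{2B}$ whenever $W(x)>0$.

First consider failures in $(0,b]$. Since $Y_k$ is nonincreasing, $A_k\ge x\lambda_kY_k(x)=xW(x)\pi_k(x)$ for every $x$. For $x\in(L^{-4},b]$, \eqref{eq:cover} then gives
\[
|\Phi(x,y)-1|\le e^{2B}\Big(\sum_k\pi_k(x)y_k^2\Big)^{1/2}\le\frac{e^{2B}L^2}{\sqrt{xW(x)}}\le CL^{-1/2}.
\]
For any interval $I\subseteq(0,b]$ we have $\sup_IY_j/\inf_IW\le CL^{-6}$. Thus \eqref{eq:transfer} with $\alpha=1/L$ yields
\[
|\hat A_j(I)-A_j(I)|\le A_j(I)/L+CL^{-4}.
\]
Apply this to $(0,L^{-4}]$, where $A_j((0,L^{-4}])\le2\beta/L$, and to $(L^{-4},b]$. The contribution of $(0,b]$ to $S_j(y)$ differs from $A_j((0,b])$ by at most $CL^{-1/2}A_j((0,b])+C/L$. For large $t$ it therefore lies between $e^{-\eta}A_j((0,b])-1$ and $e^\eta A_j+1$.

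The remaining failures contribute between 0 and $e^{2B}\hat A_j((b,\infty))$, and $Y_j\le\nu$ on $(b,\infty)$. On the interval $I=\{x>b:W(x)\ge L\}$, \eqref{eq:transfer} with $\alpha=1$ gives
\[
\hat A_j(I)\le2A_j((b,\infty))+C'\nu.
\]
List the other failures beyond $b$ in decreasing order of $x_s$. The $k$-th has $k\le W(x_s)<L$, and so $\pi_j(x_s)\le\min\{1,\beta\nu/k\}\le\sqrt{\beta\nu/k}$. Summing over $k<L$ gives at most $2\sqrt{\beta\nu L}$. \qed

\section{Proof of Lemma~\ref{lem:optimal}}\label{app:optimal}

Let $f(u)=\min\{x_0,\Lambda(u)\}$, and call round $t$ \emph{regular} if $f(t)-f(t-w_t)\le(\log t)^{-3}$. This is a deterministic property. Let $P_t^{\rm sat}$ be the sum of $P_t(j)$ over saturated arms $j\ne1$.

\medskip\noindent\textbf{One round.} We first show that if $t\ge t_0$ is regular, $G_t$ holds and $m_{t-1}(1)\le2L^3$, then
\begin{equation}\label{eq:exchange}
P_t(1)\ge\frac{c}{ZL^3}\Big(P_t^{\rm sat}-\frac14\Big)_+ .
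\end{equation}
Since $Y_1$ vanishes beyond $\Lambda(t)$, regularity gives $A_1((0,b])\ge\bar A_t-2\beta$. Also $D_1\le\bar D_t+Y_1(x_0)\le\bar D_t+\eta\bar A_t$, because $\bar A_t\ge x_0Y_1(x_0)$. At every point covered by Lemma~\ref{lem:compare} with $j=1$, we therefore have
\begin{equation}\label{eq:deriv}
\partial_1\ell(y)\le\bar D_t-(e^{y_1-\eta}-\eta)\bar A_t+C.
\end{equation}

Let $\cE$ be the set of $y\in\cC_t$ that satisfy $\rho(y)\ge2L^{-3}$ and select a saturated arm other than arm 1. By Lemma~\ref{lem:conc}, $\Pi_t(\cE)\ge P_t^{\rm sat}-1/4$. For $y\in\cE$, put
\[
v_0=\min_{k\ne1}(\Delta_k+y_k).
\]
This does not depend on $y_1$, and $y_1\ge v_0\ge\Delta-\eta$ by Lemma~\ref{lem:conc}(b). Obtain $y'$ from $y$ by replacing $y_1$ with any $v\in(v_0-L^{-3},v_0)$. Then $y'$ selects arm 1, $v\ge\Delta/2$, and $\rho(y')\ge\rho(y)-L^{-3}\ge\rho(y)/2$. For $z\ge0$,
\[
e^{v+z-\eta}-\eta\ge e^z(e^{3\Delta/8}-\Delta/8)\ge e^{z+\gamma}.
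\]
Integrating \eqref{eq:deriv}, and noting that $y_1-v\le2B$, we get
\[
\ell(y)-\ell(y')\le\int_0^{y_1-v}(\bar D_t-e^{z+\gamma}\bar A_t+C)\,dz\le\log Z+C.
\]
Now take a line parallel to the $y_1$-axis that meets $\cE$. It contains an interval of length $L^{-3}$ on which arm 1 is selected, and on which the posterior density is at least $c/Z$ times its value at any point of $\cE$ on that line. The intersection of the line with $\cE$ has length at most $4B$. Integrating over all such lines proves \eqref{eq:exchange}.

\medskip\noindent\textbf{A window of rounds.} Fix $t\ge2t_0$, let $J$ be the set of rounds in $(t/2,t]$, and keep $L=\log t$. By telescoping, $\sum_{s\in J}\{f(s)-f(s-w_t)\}\le x_0w_t$. Each irregular round adds at least $L^{-3}$ to this sum, so $J$ contains at most $CL^{12}$ irregular rounds.

Suppose that $m_t(1)<L^3$. Then $m_{s-1}(1)\le2\log^3s$ for all $s\in J$. At most $K(L^3+d)\le|J|/8$ rounds of $J$ play arm 1 or an unsaturated arm. By Azuma's inequality, outside an event of probability $e^{-ct}$ this forces $\sum_{s\in J}P_s^{\rm sat}\ge3|J|/4$. Suppose also that $Z\le t/L^7$ and that $G_s$ holds for all $s\in J$. Summing \eqref{eq:exchange} over the regular rounds then gives
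\[
\sum_{s\in J}P_s(1)\ge\frac{c}{ZL^3}\Big(\frac{|J|}2-CL^{12}\Big)\ge cL^4.
\]
By \eqref{eq:chernoff}, this inequality and $m_t(1)<L^3$ occur together with probability at most $\exp(L^3-cL^4/2)$. Using Lemmas~\ref{lem:conc} and~\ref{lem:states}, we conclude that
\[
\PP[m_t(1)<\log^3t]\le C(L^7/t)^{1+\kappa}+Ct^{-2}.
\]
The right side is summable and does not involve $\Lambda$. Apply this bound at round $t-d$, and enlarge $t_0$ so that it is valid there and $\log^3(t-d)\ge L^3/2$. Together with $\PP[G_t^c]\le t^{-3}$, this proves the lemma. \qed

\section{Proof of Theorem~\ref{thm:calendar}}\label{app:calendar}

In this appendix constants do not depend on $H$ or $T$. Number the failures $s=1,2,\ldots$ in calendar order. Given the date of failure $s$ and the history before it, each subject at risk is the one who fails with probability proportional to its relative hazard. Let $\pi_s$ be the resulting conditional law of the failing arm $j_s$. With $z=\theta-\theta^*$, the log partial likelihood ratio is
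\[
\ell(z)=\sum_s\Big\{z_{j_s}-\log\sum_j\pi_s(j)e^{z_j}\Big\},
\]
where the sum runs over the failures seen so far. The function $\ell$ is concave, and for fixed $z$ the process $e^{\ell(z)}$ is a mean-one martingale. For $S\subseteq[K]$, define
\[
U_S=\sum_s\big(\one\{j_s\in S\}-\pi_s(S)\big),\qquad Q_S=\sum_s\pi_s(S)\pi_s(S^c).
\]
For $|v|\le1$, $\exp(vU_S-v^2Q_S)$ is a supermartingale. So for any $h>0$, except with probability $Ce^{-h}$,
\begin{equation}\label{eq:cuts}
|U_S|\le2^{-k}Q_S+2^k(h+k)\qquad\text{at all times, for all $S$ and all integers $k\ge0$.}
\end{equation}

\medskip\noindent\textbf{Spacing coordinates.} Divide the box $[0,B]^K-\theta^*$ into cells according to the ordering of $0,z_1,\ldots,z_K$. Within a cell, let $g_1,\ldots,g_K\ge0$ be the spacings between consecutive points. Then $z=\sum_rg_rv_r$. For a spacing above 0, $v_r=\one_{S_r}$, where $S_r$ is the set of arms above it. For a spacing below 0, $v_r=-\one_{S_r}$, where $S_r$ is the set of arms below it. Decreasing a spacing moves coordinates toward 0, and so keeps $z$ in its cell.

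Up to additive constants, the $v_r$ are indicators of nested sets. Hence $0\le\Cov(v_r,v_{r'})\le\Var(v_r)$ under any law on $[K]$. Let $\partial_r$ denote differentiation in $g_r$. We have $\partial_r\ell(0)=\pm U_{S_r}$, and $-\partial_r\partial_{r'}\ell(z)$ is the sum over $s$ of $\Cov(v_r,v_{r'})$ under the law proportional to $\pi_s(j)e^{z_j}$. This law is within a factor $e^{2B}$ of $\pi_s$. Throughout the cell, it follows that
\begin{equation}\label{eq:spacing}
\partial_r\ell\le|U_{S_r}|-cg_rQ_{S_r},\qquad|\partial_r\ell|\le|U_{S_r}|+CQ_{S_r},\qquad|\partial_r\partial_{r'}\ell|\le CQ_{S_r}.
\end{equation}

\begin{lemm}\label{lem:nbhd}
Let $Z_*=\sup_t1/P_t(1)$. There is a constant $p>1$ such that $\E[Z_*^p]\le C$.
\end{lemm}

\begin{proof}
Replacing the prior by the uniform one changes posterior probabilities by bounded factors, so we compute with the density proportional to $e^\ell$. Fix a large $h$, and let $\mathcal M=\{h^{4^k}:1\le k\le2^K+1\}$. Consider the points of the box whose spacings are all multiples of $1/M$ for some $M\in\mathcal M$. There are at most $h^C$ such grid points. By Ville's inequality, except with probability $h^Ce^{-h}$, \eqref{eq:cuts} holds and $\ell\le h$ at all grid points at all times. Work on this event and fix a round $t$.

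By the pigeonhole principle, some $M\in\mathcal M$ has no $Q_S$ in $(M,M^4]$. Call spacing $r$ \emph{weak} if $Q_{S_r}\le M$ and \emph{strong} otherwise. Split $z=z^{\rm w}+z^{\rm s}$ accordingly.

For a strong spacing write $Q=Q_{S_r}>h^{16}$. Taking $2^k\in[Q^{1/3},2Q^{1/3})$ in \eqref{eq:cuts} gives $|U_{S_r}|\le2Q^{2/3}$. By \eqref{eq:spacing}, $\partial_r\ell\le-Q^{2/3}$ once $g_r\ge C_2Q^{-1/3}$, for a constant $C_2$. Translating $g_r$ down by $C_2Q^{-1/3}$ shows that the part of the cell where $g_r>2C_2Q^{-1/3}$ has posterior probability at most $\exp(-C_2Q^{1/3})$. Hence the set $\cE$ of points whose strong spacings are all at most $2C_2M^{-4/3}$ has posterior probability at least $1/2$.

For a weak spacing, \eqref{eq:cuts} with $k=0$ and \eqref{eq:spacing} give $|\partial_r\ell|\le CM$. Rounding the spacings of $z^{\rm w}$ down to the grid then shows that $\ell(z^{\rm w})\le h+C$. For $z\in\cE$, the bound on mixed derivatives and $\ell(0)=0$ give
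\[
\ell(z)-\ell(z^{\rm s})\le\ell(z^{\rm w})+CM\cdot M^{-4/3}\le h+C.
\]
Let $\sigma=\Delta/(6B)$ and $z'=\sigma z^{\rm w}+z^{\rm s}$. By concavity,
\[
\ell(z')\ge\sigma\ell(z)+(1-\sigma)\ell(z^{\rm s})\ge\ell(z)-(1-\sigma)(h+C).
\]
For large $h$ we have $\|z'\|_\infty\le\sigma B+CM^{-4/3}\le\Delta/3$, so $z'$ selects arm 1. The map $z\mapsto z'$ sends each cell injectively into itself, with Jacobian at least $\sigma^K$. Thus $P_t(1)\ge ce^{-(1-\sigma)h}$ for every $t$.

We have shown that $\PP[Z_*>Ce^{(1-\sigma)h}]\le h^Ce^{-h}$ for all large $h$. The claim follows with $p=1+\sigma$.
\end{proof}

\noindent\textbf{From assignments to information.} Now write $L=\log T$ and $d=d_{i,T}(q)$, which we may assume finite. The first two subjects of a cohort form a \emph{pair} if they are assigned to arms 1 and $i$ respectively. This happens with conditional probability $P_t(1)P_t(i)$. Let $N_t$ be the number of pairs enrolled by round $t$, with $N_t=0$ for $t\le0$. A pair is \emph{broken} once one of its members has failed.

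The member on arm $i$ fails within $d$ rounds with probability at least $q$. Apply \eqref{eq:chernoff} in the filtration that reveals lifetimes at enrollment. Except with probability $1/T$, at least $qN_{t-d}/2-L$ pairs are broken by round $t$, for every $t\le T$.

The number of unbroken pairs is at most the number of subjects at risk on arm 1, and likewise on arm $i$. So failure $s$ breaks a pair with conditional probability at most $2\beta\min\{\pi_s(1),\pi_s(i)\}$. Apply the second supermartingale in \eqref{eq:chernoff}, in calendar order. Except with total probability $2/T$, at every round $t\le T$,
\begin{equation}\label{eq:info}
\sum_s\min\{\pi_s(1),\pi_s(i)\}\ge cN_{t-d}-CL.
\end{equation}

Next take $h=L$ in \eqref{eq:cuts}, and choose $2^k$ within a factor 2 of $\sqrt{1+Q_S/L}$. Since $Q_S\le nT$, this gives $|U_S|\le C(\sqrt{Q_SL}+L)$ for all $S$ and $t\le T$, except with probability $C/T$. The covariances of the $v_r$ are nonnegative, so $\sum_s\Var_{\pi_s}(z)\ge\sum_rg_r^2Q_{S_r}$. By \eqref{eq:curv},
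\[
\ell(z)\le\sum_rg_r|U_{S_r}|-c\sum_s\Var_{\pi_s}(z)\le CL-c\sum_s\Var_{\pi_s}(z).
\]
If $z$ selects arm $i$, then $z_1-z_i\ge\Delta_i$, and so $\Var_{\pi_s}(z)\ge\frac12\Delta_i^2\min\{\pi_s(1),\pi_s(i)\}$. For such $z$, \eqref{eq:info} gives $\ell(z)\le CL-cN_{t-d}$. Also $\int e^\ell\ge c(nT)^{-K}$, because $|\ell(z)|\le2nT\|z\|_\infty$. Hence there is a constant $C_3$ such that, except with probability $C/T$,
\[
P_t(i)\le1/T\qquad\text{for all }t\le T\text{ with }N_{t-1}\ge N_*:=C_3L+d.
\]

\medskip\noindent\textbf{Conclusion.} Let $\Gamma=\sum_{t\le T}P_t(1)P_t(i)\one\{N_{t-1}<N_*\}$. Since $Z_*P_t(1)\ge1$,
\[
\E[m_T(i)]=n\,\E\Big[\sum_{t\le T}P_t(i)\Big]\le C+n\,\E[Z_*\Gamma].
\]
The variable $\Gamma$ is the sum of the conditional means of indicators whose total is at most $N_*+1$. By \eqref{eq:chernoff}, $\PP[\Gamma>2(N_*+1+u)]\le e^{-u}$ for all $u>0$. So the $L^{p/(p-1)}$ norm of $\Gamma$ is at most $CN_*$. H\"older's inequality and Lemma~\ref{lem:nbhd} give $\E[Z_*\Gamma]\le CN_*$, which proves the theorem. \qed

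\end{document}
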